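# Nonparametric Instrumental Regression without Completeness: Analytic First Stages and One-Sided Noncompliance

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the model $Y=\varphi(Z)+U$ when each individual responds to a continuous, randomly assigned instrument $W$ along an unobserved curve, $Z=G(W)$. The curves are strictly increasing and analytic, with uniform bounds, and a zero instrument gives a zero treatment. Their distribution is otherwise unrestricted. Completeness may then fail, and no control function need be available. We prove that every integrable $\varphi$ is nevertheless identified, and that this is false for curves that are only $C^\infty$.

For a scalar treatment, an $s$-Hölder $\varphi$ and errors of bounded conditional variance, we estimate $\varphi$ on a range of treatments that every individual can reach. If the bounds defining the model are not too tight, the minimax risk is $\exp\{-\Theta(\log N/\log\log N)\}$. In regular random coefficient designs of any dimension, the same estimator attains the exogenous regression rate $N^{-s/(2s+1)}$. The conditional moment restriction alone does not allow this rate.

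*Key words:* instrumental variables, completeness, heterogeneous first stage, unique continuation, Tikhonov regularization, minimax rate.

## 1 Introduction

Let an outcome $Y$ depend on a treatment $Z$ through

$$Y=\varphi(Z)+U, \tag{1.1}$$

where $U$ may be correlated with $Z$, and let $W$ be an instrument. Darolles, Florens and Renault (2002), hereafter DFR, distinguish three ways of using $W$ to define $\varphi$.

i) The restriction $E[U\mid W]=0$ gives an integral equation $T\varphi=E[Y\mid W]$, where $T\varphi=E[\varphi(Z)\mid W]$. Its solution is unique only under completeness, that is, when $T$ is injective (Newey and Powell (2003)). This condition is untestable in general (Canay, Santos and Shaikh (2013)). The equation is also ill-posed. Known rates rest on source or link conditions and are slower than regression rates. See DFR, Hall and Horowitz (2005), Chen and Reiss (2011) and Meunier et al. (2024).

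ii) A control function removes the ill-posedness (Newey, Powell and Vella (1999), Imbens and Newey (2009)). Sunada (2026) obtains the exogenous rate with a nonseparable first stage and a scalar first stage disturbance. With several disturbances a control function does not exist in general (Kasy (2011)).

iii) The local instrument approach comes from the treatment literature, where individuals respond to $W$ monotonically but in different ways (Imbens and Angrist (1994)). Kasy (2014) sought identification for continuous treatments from such monotonicity alone, with a nonseparable outcome. His theorem does not hold as stated (Hoderlein, Holzmann, Kasy and Meister (2017)).

This leaves a basic question. Can $\varphi$ be recovered under conditions on individual behavior, with no assumption on the operator $T$ and no bound on the dimension of the heterogeneity?

We answer it for designs with one-sided noncompliance. Think of $W$ as an assigned dose and of $Z=G(W)$ as the dose taken. The random curve $G$ is independent of $W$, increasing, uniformly analytic and zero at the origin. All the endogeneity in mean passes through $G$. Under these assumptions we prove three results.

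1. Every integrable $\varphi$ is identified, for treatments of any dimension (Theorem 2.1).
2. For scalar $Z$ and Hölder $\varphi$, on a range reached by all individuals, the minimax risk over all laws of $G$ is $\exp\{-\Theta(\log N/\log\log N)\}$. The lower bound requires that the bounds defining the class are not too tight (Theorem 4.2). This rate is faster than every power of $\log N$ and slower than every power of $N$.
3. In the same setting, if $G$ depends regularly on $d$ random coefficients, the rate is $N^{-s/(2s+1)}$ for every $d$. Under $E[U\mid W]=0$ alone it is at best $N^{-s/(2s+2d+1)}$ (Theorem 4.3).

The mechanism is as follows. A weighted regression of $Y$ on $Z$ equals $\varphi+b$, where $b$ is the endogeneity bias. We show that $b$ inherits the analyticity of the curves, however rough $\varphi$ is and however $U$ depends on $G$. It is therefore enough to invert $T$ on analytic functions. On these, $T$ is triangular with a positive diagonal.

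**Example 1.1:** Let $G(w)=Bw/(1+VBw)$. Here $B\in[1,2]$ is independent of $V$, and $V$ has density proportional to $e^v$ on $[0,1]$. Since $1/Z=1/(BW)+V$, the bounded $C^\infty$ function

$$\delta(z)=e^{-1/z}\cos(2\pi/z) \tag{1.2}$$

satisfies $T\delta=0$. Completeness fails and the heterogeneity may be two-dimensional. Theorem 2.1 still applies.

Several ingredients have precedents. Kallus, Puli and Shalit (2018) and Oprescu and Kallus (2024) correct a confounded regression by learning a bias that is *assumed* to be simple. Here its regularity is derived. Centorrino, Fève and Florens (2019) suggest starting an iterative regularization from $E[Y\mid Z]$. Inverse density weights and their implementation by spacings follow Lewbel (2000) and Lewbel and Schennach (2007). Our continuation argument is an elementary form of the microlocal proof of Holmgren's theorem (Hörmander (1990)), which Boman and Quinto (1987) applied to Radon transforms.

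## 2 The model and its identification

### 2.1 Definition

We observe $(Y,Z,W)\in\mathbf R\times\mathbf R^p\times[0,1]^p$ satisfying (1.1). Fix $r>0$ and $L\ge1$. Neighborhoods of a stated radius are open complex neighborhoods.

**Assumption A.1:** *$W$ has a density with $1/L\le f_W\le L$. We have $Z=G(W)$ for a random function $G$ independent of $W$. The variables $Y$ and $U$ are integrable, $E[U]=0$, and $E[U\mid G,W]=h(G)$ for some function $h$.*

The conditional mean restriction holds whenever $W$ is independent of $(U,G)$. Assumption A.1 implies $E[U\mid W]=0$.

**Assumption A.2:** *Almost surely:*

*i) $G_j(w)=0$ whenever $w_j=0$;*

*ii) $x'DG(w)x\ge|x|^2/L$ for all $x\in\mathbf R^p$ and $w\in[0,1]^p$;*

*iii) $G$ extends holomorphically to the $r$-neighborhood of $[0,1]^p$, where $|G|\le L$.*

The law of $G$ is unknown. It may be discrete, singular or infinite-dimensional.

### 2.2 Identification

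By Assumption A.2, $G$ has an inverse $H$. For a bounded weight $\chi$ on $[0,1]^p$, put

$$\kappa_\chi(G,z)=\chi(H(z))\det DH(z)$$

for $z\in G([0,1]^p)$, and $\kappa_\chi=0$ elsewhere. Define

$$f_\chi(z)=E[\kappa_\chi(G,z)],\qquad M_\chi(z)=E[h(G)\kappa_\chi(G,z)].$$

Condition on $G$ and change variables. For every bounded function $t$ we get

$$E\Big[t(Z)\frac{\chi(W)}{f_W(W)}\Big]=\int tf_\chi,\qquad E\Big[Yt(Z)\frac{\chi(W)}{f_W(W)}\Big]=\int t\,(\varphi f_\chi+M_\chi). \tag{2.1}$$

The data thus determine $f_\chi$ and $\varphi f_\chi+M_\chi$ almost everywhere. The unknown term $M_\chi$ is an average of functions whose regularity comes only from $\chi$ and the curves.

**Theorem 2.1:** *Suppose that two structures satisfy Assumptions A.1 and A.2 and generate the same law of $(Y,Z,W)$. Then their structural functions satisfy $\varphi(Z)=\tilde\varphi(Z)$ almost surely.*

The theorem needs no continuity of $\varphi$. It also covers treatment values that only some individuals can reach. Neither analyticity nor the condition at zero can simply be dropped.

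**Proposition 2.1:** *Let $p=1$. Theorem 2.1 fails, even with $W$ independent of $(U,G)$, after either of the following changes:*

*i) Assumption A.2 iii) is replaced by a uniform bound on each derivative of $G$;*

*ii) Assumption A.2 i) is removed.*

All proofs are in the Appendix.

## 3 The endogeneity bias: an inverse problem for an analytic function

### 3.1 Reduction

**Assumption A.3:** *$p=1$, and $G(w_0)\le1\le G(1)$ almost surely, for a known $w_0\in(0,1]$.*

Under Assumption A.2 with $p=1$, this always holds for a suitable unit of $Z$ and a small enough $w_0$. Its role is to fix a range $[0,1]$ of treatments that every individual can reach.

Take $\chi=1$, and write on $[0,1]$

$$f=E[H'],\qquad M=E[h(G)H'],\qquad R=\varphi f+M.$$

Cauchy's inequality gives $G'\le L/r$, so $f\ge r/L$. The weighted regression $m=R/f$ is identified by (2.1), and

$$m=\varphi+b,\qquad b=M/f. \tag{3.1}$$

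By Lemma 1 in the Appendix, there is $\rho\in(0,1]$, depending only on $r$ and $L$, with the following property. The function $b$ is holomorphic on the $\rho$-neighborhood $\Omega$ of $[0,1]$, and $|b|\le CE|U|$ there.

Let $\mathcal B$ be the Hilbert space of functions that are holomorphic on $\Omega$, real on the real axis and square integrable for area measure. Write $T\delta(w)=E[\delta(G(w))]$. Then $b\in\mathcal B$ solves

$$Tb(w)=E[m(Z)-Y\mid W=w],\qquad 0\le w\le w_0. \tag{3.2}$$

### 3.2 Degree of ill-posedness

For $0<\bar z\le1$, we measure the stability of (3.2) by

$$\omega(\varepsilon;\bar z)=\sup\Big\{\max_{[0,\bar z]}|\delta|:\ \|\delta\|_{\mathcal B}\le1,\ \|T\delta\|_{L^2[0,w_0]}\le\varepsilon\Big\}.$$

**Definition 3.1:** *A design satisfying Assumptions A.2 and A.3 is regular of dimension $d\ge1$ if $G(w)=g(w,V)$, where:*

*i) $V$ has a positive $C^\infty$ density on $[0,1]^d$;*

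*ii) $g$ is $C^\infty$ on $[0,1]^{1+d}$, and $\partial g/\partial v_j\ge cw$ for all $j$ and some $c>0$.*

*For such a design we put $z_0=g(w_0,\mathbf 1)$, where $\mathbf 1=(1,\dots,1)$.*

**Example 3.1:** Consider the saturation curves $V_1w/(V_2+w)$, where $(V_1,V_2)$ has a smooth positive density on a compact rectangle of $(0,\infty)^2$. After an affine change of each coefficient, this design is regular of dimension 2.

Put $\Lambda(x)=\log x/\log\log x$.

**Theorem 3.1:** *Under Assumptions A.2 and A.3, the following hold for all small $\varepsilon$.*

*i) $\omega(\varepsilon;1)\le C\exp\{-c\Lambda(1/\varepsilon)\}$. The constants and the range of $\varepsilon$ depend only on $r,L,w_0$.*

*ii) In a regular design, $\omega(\varepsilon;z_0)\le C\varepsilon\log^C(1/\varepsilon)$, where $C$ depends on the design.*

## 4 The statistical inverse problem

### 4.1 Estimation

**Assumption A.4:** *The observations $(Y_i,Z_i,W_i)$, $i\le N$, are i.i.d. The Hölder norm of order $s>0$ of $\varphi$ on $[0,L]$ is at most $L$, and $E[U^2\mid W]\le L^2$.*

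Split the sample into halves $I_1$ and $I_2$.

The first half estimates $m$. For $i\in I_1$, let $\Delta_i$ be the length of the set of points of $[0,1]$ whose nearest instrument value in $I_1$ is $W_i$. Let $\Pi_K(z,z')$ be the kernel of the $L^2[0,1]$ projection on piecewise polynomials of degree at most $\lfloor s\rfloor$ over $K$ equal cells. Set it to zero for $z'>1$. Define

$$\hat R_K(z)=\sum_{i\in I_1}\Delta_iY_i\Pi_K(z,Z_i),\qquad \hat f_K(z)=\sum_{i\in I_1}\Delta_i\Pi_K(z,Z_i),\qquad \hat m_K=\frac{\hat R_K}{\max\{\hat f_K,\ r/(2L)\}}.$$

We use the tuning parameters

$$K_1=\lceil N^{\frac1{2s+1}}\rceil,\quad K_2=\lceil N^{\frac1{s+1}}\rceil,\quad J=\lceil\log^2N\rceil,\quad \varepsilon_N=N^{-\sigma}\log^4N,\quad \alpha_N=\varepsilon_N^2,$$

where $\sigma=\min\{1/2,\ s/(s+1)\}$. Note that $\sigma>s/(2s+1)$.

The second half solves (3.2). Let $\psi$ be the vector of the first $J$ orthonormal Legendre polynomials on $[0,w_0]$, extended by zero. Define $\hat S:\mathcal B\to\mathbf R^J$ and $\hat y\in\mathbf R^J$ by

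$$\hat S\delta=\frac1{|I_2|}\sum_{i\in I_2}\delta(Z_i)\psi(W_i),\qquad \hat y=\frac1{|I_2|}\sum_{i\in I_2}\big(\hat m_{K_2}(Z_i)-Y_i\big)\psi(W_i).$$

Only terms with $W_i\le w_0$, and hence $Z_i\le1$, contribute.

**Definition 4.1:** *The estimator of $\varphi$ on $[0,1]$ is*

$$\hat\varphi=\hat m_{K_1}-\hat b,\qquad \hat b=(\alpha_NI+\hat S^*\hat S)^{-1}\hat S^*\hat y.$$

This is the Tikhonov method of DFR, applied to the bias. It uses $s,r,L,w_0$ and no other information on the design.

### 4.2 Speed of convergence

**Theorem 4.1:** *Under Assumptions A.1–A.4, for $0<\bar z\le1$ and large $N$,*

$$E\|\hat m_{K_1}-m\|_{L^2[0,1]}\le CN^{-\frac s{2s+1}},\qquad E\max_{[0,\bar z]}|\hat b-b|\le C\,\omega(\varepsilon_N;\bar z).$$

*The constant $C$ depends only on $s,r,L,w_0$.*

Let $\mathcal P$ be the class of all structures satisfying Assumptions A.1–A.4 with given $s,r,L,w_0$.

**Theorem 4.2:** *There is $c>0$ such that, for large $N$,*

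$$\sup_{\mathcal P}E\|\hat\varphi-\varphi\|_{L^2[0,1]}\le\exp\Big(-c\frac{\log N}{\log\log N}\Big).$$

*If $w_0<1$ and $L\ge L_0(r,w_0)$, there is $C<\infty$ such that, for large $N$, every estimator $\check\varphi$ satisfies*

$$\sup_{\mathcal P}E\|\check\varphi-\varphi\|_{L^2[0,1]}\ge\exp\Big(-C\frac{\log N}{\log\log N}\Big).$$

*The lower bound still holds if $\varphi$ is required to be analytic and $W$ to be uniform and independent of $(U,G)$.*

The least favorable designs contain a very small group of highly responsive individuals. Regular designs behave much better.

**Theorem 4.3:** *Fix a regular design of dimension $d$ and a density $f_W$. Consider the maximum of the expected $L^2[0,z_0]$ error over all $\varphi$ and $U$ allowed by Assumptions A.1 and A.4.*

*i) For $\hat\varphi$ this maximum is $O(N^{-s/(2s+1)})$, and no estimator achieves a smaller order.*

*ii) Suppose that $E[U\mid G,W]=h(G)$ is weakened to $E[U\mid W]=0$. Then the maximum is at least $cN^{-s/(2s+2d+1)}$ for every estimator, even if the design is known.*

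In a regular design, Theorems 3.1 and 4.1 also show that $\hat\varphi-\varphi=\hat m_{K_1}-m+o_P(N^{-s/(2s+1)})$ uniformly on $[0,z_0]$. To first order, the error is the same as if the endogeneity bias were known.

## 5 Concluding Remarks

i) Our assumptions are not weaker than those of DFR. We replace completeness and source conditions by random assignment and restrictions on individual responses. Theorem 4.3 measures the gain from this exchange within a fixed design.

ii) Identification holds for any $p$ and on the whole support of $Z$. The rates are proved only for $p=1$, within the range fixed by Assumption A.3.

iii) Theorem 4.2 determines the order of the logarithm of the minimax risk. It does not determine the constant in the exponent.

iv) Data-driven tuning and nonadditive outcome equations are not treated.

# APPENDIX

The letters $c$ and $C$ denote positive constants whose values may change.

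## A Proofs

### A.1 Two lemmas

**Lemma 1:** *Under Assumption A.2, there are $\rho_1,a,c>0$, depending only on $p,r,L$, such that:*

*(a) $H$ extends holomorphically to the $\rho_1$-neighborhood of $G([0,1]^p)$, with $\|DH\|\le2L$. On $G([0,1]^p)$ we have $\det DH\ge c$.*

*(b) The image of a real ball $B(w,t)\subset[0,1]^p$ contains $B(G(w),t/(2L))$.*

*(c) $G$ has nonnegative coordinates on the cube. Moreover $G([0,1]^p)\supset[0,a]^p$ and $G((0,1)^p)\supset(0,a)^p$.*

*Proof.* Cauchy's inequalities bound the first two derivatives of $G$ on the $r/2$-neighborhood of the cube. Hence, on a smaller neighborhood of fixed radius,

$$\operatorname{Re}(x^*DG\,x)\ge|x|^2/(2L)\qquad(x\in\mathbf C^p).$$

That neighborhood is convex, so integration along segments gives $|G(w)-G(w')|\ge|w-w'|/(2L)$. Thus $G$ is injective and open there. The image of a real or complex ball of radius $t$ therefore contains the corresponding ball of radius $t/(2L)$ about the image of its center. Since $0<\det DG\le C$ on the cube, (a) and (b) follow.

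At real points we have $\partial_jG_j>0$. By the identity theorem $G_j$ vanishes on $\{w_j=0\}$. So $G_j(w)$ has the sign of $w_j$, both on the cube and near $0$. This gives (c). ∎

**Lemma 2:** *Let $I'\subset I$ be nondegenerate compact intervals. Let $F$ be holomorphic and bounded by $C_0$ on the $t$-neighborhood of $I$, with $\|F\|_{L^2(I')}\le\varepsilon\le1/2$. Then:*

*(a) $\|F\|_{C^j(I')}\le C_j\,\varepsilon\log^{2j+1}(1/\varepsilon)$ for every $j\ge0$;*

*(b) $|F|\le C\varepsilon^\theta$ on the $t/2$-neighborhood of $I$.*

*The constants $C_j$, $C$ and $\theta\in(0,1)$ do not depend on $F$ or $\varepsilon$.*

*Proof.* By Bernstein's approximation theorem, some polynomial $P$ of degree $k\le C\log(1/\varepsilon)$ is within $\varepsilon$ of $F$ in $C^j(I')$. The inequalities of Nikolskii and Markov give $\|P\|_{C^j(I')}\le C(k+1)^{2j+1}\|P\|_{L^2(I')}$. This proves (a). Part (b) follows from (a) with $j=0$ and the two-constants theorem, applied in the neighborhood slit along $I'$. ∎

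### A.2 Proof of Theorem 2.1

We may use the same $r,L$ for both structures. Put $\delta=\varphi-\tilde\varphi$. By (2.1), for each bounded $\chi$,

$$\delta f_\chi=F_\chi:=\tilde M_\chi-M_\chi\quad\text{a.e.} \tag{A.1}$$

Also $E[\delta(Z)\mid W]=0$.

*Step 1: $\delta$ vanishes near the origin.* Take $\chi=1$. By Lemma 1, the restrictions of $f_1$ and $F_1$ to $[0,a]^p$ extend holomorphically near $0$, and $f_1(0)>0$. After decreasing $a$, the function $\delta$ therefore agrees a.e. on $[0,a]^p$ with a holomorphic function $\delta_0$.

For small $w$ in the cube, $G(w)\in[0,a]^p$. Since $Z$ has a density, $E[\delta_0(G(w))]=0$ for almost all such $w$. By analyticity this holds identically near $0$.

Assumption A.2 gives $DG(0)=\operatorname{diag}(B_1,\dots,B_p)$ with $B_j\ge1/L$. Suppose that $c_\nu z^\nu$ is a nonzero term of lowest total degree in $\delta_0$. The coefficient of $w^\nu$ in $E[\delta_0(G(w))]$ is then $c_\nu E[B^\nu]\ne0$, a contradiction. Hence $\delta=0$ a.e. on $[0,a]^p$.

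*Step 2: continuation.* Fix $G_0$ in the support of the law of $G$, for the uniform topology. By Montel's theorem, $G_0$ satisfies Assumption A.2. The set $O=G_0((0,1)^p)$ is open and connected. Let $O'$ be the set of points of $O$ near which $\delta=0$ a.e. It is open, and it is nonempty by Step 1. We show that it is closed in $O$.

Let $z_*=G_0(w_*)\in O$ be a limit of points of $O'$. Choose $t$ with $B(w_*,2t)\subset(0,1)^p$. For each $k\ge1$ there is $\chi_k\in C_c^\infty(B(w_*,2t))$, with values in $[0,1]$ and equal to 1 on $B(w_*,t)$, such that

$$|\partial^\nu\chi_k|\le(Ck)^{|\nu|}\qquad(|\nu|\le k).$$

Here $C$ does not depend on $k$ (Hörmander (1990), Theorem 1.4.2).

With positive probability, $|G(w_*)-z_*|<t/(4L)$. Lemma 1 then gives

$$f_{\chi_k}\ge c\quad\text{on }B(z_*,t/(4L)), \tag{A.2}$$

with $c$ independent of $k$.

The function $\kappa_{\chi_k}(G,\cdot)$ is smooth, with compact support in $G((0,1)^p)$. Fix $z$ in this open set, and let $P$ be the Taylor polynomial of degree $k$ of $\chi_k$ at $H(z)$. For complex $w$,

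$$|P(w)|\le\exp(Ck|w-H(z)|).$$

At $z$, the derivatives of $\kappa_{\chi_k}(G,\cdot)$ up to order $k$ equal those of $(P\circ H)\det DH$. The latter function is holomorphic and bounded by $e^{Ck}$ on the complex ball $B(z,\rho_1)$. By Cauchy's inequality, its directional derivatives of order $j$ at $z$ are at most $j!\rho_1^{-j}e^{Ck}$.

The same bound holds in the second structure, and both $h$ and $\tilde h$ are integrable. So $F_{\chi_k}$ is of class $C^k$ on $\mathbf R^p$. Its directional derivatives of order $k$ are at most $k!\,C_1^k$, with $C_1$ independent of $k$.

Choose $z'\in O'$ with $|z'-z_*|<1/(4C_1)$. By (A.1), $F_{\chi_k}$ vanishes near $z'$. Taylor's formula gives

$$|F_{\chi_k}(z)|\le(C_1|z-z'|)^k\le2^{-k}\qquad\text{for }|z-z_*|<1/(4C_1).$$

Let $k\to\infty$. By (A.1) and (A.2), $\delta=0$ a.e. near $z_*$. Hence $O'=O$.

It follows that $\delta(G_0(W))=0$ almost surely. Integration over $G_0$ completes the proof. ∎

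### A.3 Proof of Theorem 3.1

Let $\|\delta\|_{\mathcal B}\le1$ and $\|T\delta\|_{L^2[0,w_0]}\le\varepsilon$. Then $|\delta|\le C$ on the $\rho/2$-neighborhood of $[0,1]$. Hence $T\delta$ is holomorphic and bounded on a fixed neighborhood of $[0,w_0]$. Write $\delta_n$ and $t_n$ for the Taylor coefficients of $\delta$ and $T\delta$ at $0$.

*Part i).* Lemma 2(b) gives $|t_n|\le C^{n+1}\varepsilon^\theta$.

Write $G(w)=Bw(1+e(w))$, where $B\ge1/L$ and $|e(w)|\le C|w|$ near $0$. For a small $c_0\le1$ and all $j\le k$, we have $|1+e(w)|^j\le3$ on the circle $|w|=c_0/k$. The coefficient of $w^{j+i}$ in $G^j$ therefore has modulus at most $3B^j(k/c_0)^i$. With $d_n=\delta_nE[B^n]$, this gives

$$|d_n|\le|t_n|+3\sum_{i=1}^n(k/c_0)^i|d_{n-i}|\qquad(n\le k). \tag{A.3}$$

By induction, $|d_n|\le(4k/c_0)^n\max_{j\le k}|t_j|$. Thus $|\delta_n|\le(Ck)^k\varepsilon^\theta$ for $n\le k$.

For $n>k$ we use $|\delta_n|\le C(2/\rho)^n$. We obtain

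$$\max_{[0,\rho/4]}|\delta|\le(Ck)^k\varepsilon^\theta+C2^{-k}.$$

Take $k=\lfloor\theta\Lambda(1/\varepsilon)/2\rfloor$. For small $\varepsilon$ we have $Ck\le\log(1/\varepsilon)$, so $(Ck)^k\le\varepsilon^{-\theta/2}$. The right side is then at most $C2^{-k}$. Lemma 2(b), with $I'=[0,\rho/4]$ and $I=[0,1]$, gives the claim.

*Part ii).* Let $\mathcal D=w\,\partial/\partial w$ and $a_j=\mathcal Dg/\partial_{v_j}g$. The numerator and denominator are each $w$ times a smooth positive function. So $a_j$ is smooth and positive on $[0,1]^{1+d}$, and

$$\mathcal D[\delta(g)]=a_j\,\partial_{v_j}[\delta(g)].$$

Let $F$ be a face of $[0,1]^d$ of positive dimension, possibly the whole cube, and let $v_j$ be its first free coordinate. For a smooth function $q(w,v)$, integration by parts gives

$$\mathcal D\int_F\delta(g)q=\int_F\delta(g)\big[\mathcal Dq-\partial_{v_j}(a_jq)\big]+\int_{F\cap\{v_j=1\}}\delta(g)a_jq-\int_{F\cap\{v_j=0\}}\delta(g)a_jq.$$

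Each application lowers the dimension by at most one, so the formula can be applied $d$ times to $T\delta$. With $\bar g=g(\cdot,\mathbf 1)$, the result is

$$\mathcal D^dT\delta(w)=q_*(w)\,\delta(\bar g(w))+\int\delta(g(w,v))\,q(w,v)\,\nu(dv). \tag{A.4}$$

Here $q_*=f_V(\mathbf 1)\prod_ja_j(\cdot,\mathbf 1)\ge c$, and $q$ is bounded. The finite measure $\nu$ is the sum of the Lebesgue measures on all faces except the vertex $\mathbf 1$, with unit masses at the other vertices. In particular $\nu(\{\mathbf 1\})=0$.

Definition 3.1 gives $g(w,v)\le\bar g(w)(1-c|\mathbf 1-v|)$. Suppose first that $\delta(z)=O(z^\ell)$ at $0$, and put $A=\sup_{0<z\le z_0}|\delta(z)|/z^\ell$. Divide (A.4) by $q_*\bar g^\ell$. Since $\bar g$ maps $(0,w_0]$ onto $(0,z_0]$,

$$A\le C_\ell\sup_{0<w\le w_0}\frac{|\mathcal D^dT\delta(w)|}{w^\ell}+CA\int(1-c|\mathbf 1-v|)^\ell\,\nu(dv).$$

The second constant does not depend on $\ell$. By dominated convergence, we can fix $\ell$ so that the last term is at most $A/2$. As $\mathcal D^dT\delta(w)=O(w^\ell)$, Taylor's formula gives $A\le C\|T\delta\|_{C^{\ell+d}[0,w_0]}$.

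For general $\delta$, subtract its Taylor polynomial of degree $\ell-1$. By (A.3), the coefficients of that polynomial are at most $C\|T\delta\|_{C^\ell[0,w_0]}$. Hence

$$\max_{[0,z_0]}|\delta|\le C\|T\delta\|_{C^{\ell+d}[0,w_0]}.$$

Lemma 2(a) completes the proof. ∎

### A.4 Proof of Theorem 4.1

Unlabeled norms of functions of $z$ are $L^2[0,1]$ norms.

*Step 1: the weighted regression.* Let $\bar\Delta=\max_i\Delta_i$. The spacings of the $W_i$ are at most $L$ times those of a uniform sample. Hence

$$E\bar\Delta^2\le C(\log N/N)^2,\qquad E\sum_i\Delta_i^2\le C/N.$$

Condition on $\mathcal W=(W_i)_{i\in I_1}$. For fixed $G$ and $z$, put $u(w)=\varphi(G(w))+h(G)$ and $v(w)=\Pi_K(z,G(w))$. Then

$$E[\hat R_K(z)\mid\mathcal W]=E_G\sum_i\Delta_iu(W_i)v(W_i),\qquad \Pi_KR(z)=E_G\int_0^1uv.$$

The function $u$ is bounded by $L+|h(G)|$ and is uniformly Hölder of order $s\wedge1$. The function $v$ has $L^1$ norm at most $C$ and total variation at most $CK$. Comparing the sum with the integral cell by cell, and using the Hölder regularity of $R$, we get

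$$\|E[\hat R_K\mid\mathcal W]-R\|_\infty\le C\big(K^{-s}+K\bar\Delta+\bar\Delta^{s\wedge1}\big). \tag{A.5}$$

We also have $E[Y^2\mid W]\le C$, $\int\Pi_K(z,z')^2dz\le CK$ and $\|\Pi_Kq\|_\infty\le C\|q\|_\infty$. So, for nonrandom bounded $q$,

$$\int\operatorname{Var}(\hat R_K(z)\mid\mathcal W)\,dz\le CK\sum_i\Delta_i^2,\qquad \operatorname{Var}\Big(\int\hat R_Kq\ \Big|\ \mathcal W\Big)\le C\|q\|_\infty^2\sum_i\Delta_i^2. \tag{A.6}$$

The same bounds hold for $\hat f_K$ and $f$.

Put $D_K=|\hat R_K-R|+|\hat f_K-f|$. Because $f\ge r/L$ and the denominator of $\hat m_K$ is truncated at $r/(2L)$,

$$|\hat m_K-m|\le CD_K,\qquad \Big|\hat m_K-m-\frac{(\hat R_K-R)-m(\hat f_K-f)}f\Big|\le CD_K^2. \tag{A.7}$$

With $K=K_1$, (A.5)–(A.7) prove the first assertion.

With $K=K_2$, the bound (A.5) has root mean square at most $CN^{-s/(s+1)}\log N$, and $E\|D_{K_2}\|^2\le CN^{-s/(s+1)}$. Therefore

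$$E\Big|\int(\hat m_{K_2}-m)q\Big|\le C\|q\|_\infty N^{-\sigma}\log N. \tag{A.8}$$

*Step 2: the noise in the second equation.* Let $S\delta=E[\delta(Z)\psi(W)]$, and put

$$e_1=|\hat y-\hat Sb|,\qquad e_2=\|\hat S-S\|_{\mathcal B\to\mathbf R^J}.$$

We have $|\psi_j|\le C\sqrt J$, and evaluation at points of $[0,1]$ is uniformly bounded on $\mathcal B$. A Hilbert–Schmidt bound thus gives $Ee_2^2\le CJ^2/N\le C\varepsilon_N^2$.

By (3.1), $\hat y-\hat Sb$ is the average over $I_2$ of

$$\big[(\hat m_{K_2}-m)(Z_i)-U_i\big]\psi(W_i).$$

Given the first half, this average has mean $S(\hat m_{K_2}-m)$ and total variance at most $CJ^2(1+\|\hat m_{K_2}-m\|^2)/N$.

Coordinate $j$ of that mean is $\int(\hat m_{K_2}-m)f_\chi$ with $\chi=\psi_jf_W$, and $|f_\chi|\le C\sqrt J$. Summing (A.8) over the $J$ coordinates gives

$$E\big[E(e_1^2\mid\text{first half})^{1/2}\big]\le C\varepsilon_N.$$

The variable $e_2$ is independent of the first half. By the conditional Cauchy–Schwarz inequality,

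$$X=(1+e_1/\varepsilon_N)(1+e_2/\varepsilon_N)\quad\text{satisfies}\quad EX\le C.$$

*Step 3: regularization.* The function $\hat b$ minimizes $|\hat y-\hat S\beta|^2+\varepsilon_N^2\|\beta\|_{\mathcal B}^2$ over $\beta\in\mathcal B$. Compare it with $b$, whose norm is at most $C$. For $\delta=\hat b-b$ we obtain

$$\|\delta\|_{\mathcal B}\le C(1+e_1/\varepsilon_N),\qquad |\hat S\delta|\le C(e_1+\varepsilon_N).$$

It follows that $|S\delta|\le CX\varepsilon_N$.

By Bernstein's theorem, some polynomial $P$ of degree less than $J$ satisfies

$$\|T\delta-P\|\le Ce^{-cJ}\|\delta\|_{\mathcal B}\le CX\varepsilon_N.$$

Here and in the next display, the norms are in $L^2[0,w_0]$. The coordinates of $S\delta$ are the first $J$ Legendre coefficients of $f_WT\delta$. Hence

$$L^{-1}\|P\|^2\le\langle f_WP,P\rangle\le\big(|S\delta|+L\|T\delta-P\|\big)\|P\|.$$

Thus $\|T\delta\|_{L^2[0,w_0]}\le CX\varepsilon_N$ and $\|\delta\|_{\mathcal B}\le CX$. By the definition of $\omega$,

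$$\max_{[0,\bar z]}|\delta|\le CX\,\omega(\varepsilon_N;\bar z).$$

Taking expectations proves the second assertion. ∎

Theorems 4.1 and 3.1 together give the upper bounds in Theorems 4.2 and 4.3.

### A.5 The lower bounds in Theorem 4.3

For i), take $U\sim N(0,1/4)$, independent of $(G,W)$. This is ordinary regression with a bounded design density, so the classical lower bound $cN^{-s/(2s+1)}$ applies (Stone (1982), Tsybakov (2009)).

For ii), we use the reduction of Chen and Reiss (2011). Let $Y=T\varphi(W)+\epsilon$ with an independent $\epsilon\sim N(0,1/4)$. Then $E[U\mid W]=0$.

Let $\Theta$ be smooth and supported in $[z_0/2,z_0]$. The function $T(\Theta^{(d)})$ vanishes for $w\le c$. For $w\ge c$, use

$$\Theta^{(i)}(g)=\partial_{v_j}[\Theta^{(i-1)}(g)]/\partial_{v_j}g$$

and integrate by parts $d$ times, as in Appendix A.3. This writes $T(\Theta^{(d)})$ as a sum of integrals of $\Theta(g)$ over faces, with bounded weights. Hence $\|T(\Theta^{(d)})\|_{L^2[0,1]}\le C\|\Theta\|_{L^2}$.

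Take of order $K$ disjoint bumps $\Theta_l(z)=cK^{-s-d}\Theta_0(Kz-l)$ in $[z_0/2,z_0]$, and let $\varphi=\sum_l\pm\Theta_l^{(d)}$. For small $c$, Assumption A.4 holds. Changing one sign moves $\varphi$ by a squared distance of order $K^{-2s-1}$. The Kullback divergence between the two samples is at most $CNK^{-2s-2d-1}$. Assouad's lemma, with $K\asymp N^{1/(2s+2d+1)}$, gives a risk of at least $cK^{-s}$. ∎

## B Counterexamples

### B.1 Constructing independent errors

A function $\delta$ with $T\delta$ small nearly preserves the restriction $E[U\mid W]=0$. The next lemma upgrades this to full independence.

Let $p_0$ be the density proportional to $\operatorname{sinc}^4\frac{u-1}4+\operatorname{sinc}^4\frac{u+1}4$, where $\operatorname{sinc}x=\sin x/x$. It is symmetric, and $p_0(u)\asymp(1+|u|)^{-4}$. Its characteristic function $\hat p_0$ is supported in $[-1,1]$.

**Lemma 3:** *Let $G$ be a random real curve and let $\delta$ be real with $|\delta|\le\varepsilon$, where $\varepsilon$ is small. There are real functions $\Psi_\pm(u,z,w)$, bounded by $C\varepsilon$, such that:*

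*(a) $p_0(u)\big(1+\Psi_\pm(u,z,w)\big)$ is a density in $u$;*

*(b) $E[\Psi_\pm(u,G(w),w)]=0$ for all $u$ and $w$;*

*(c) if $U_\pm$ have the densities in (a), the laws of $\delta(z)+U_+$ and $-\delta(z)+U_-$ differ by at most $C|T\delta(w)|$ in total variation;*

*(d) $\Psi_\pm(u,0,0)=0$ if $G(0)=0$ and $\delta(0)=0$.*

*Suppose that $G$ maps a disc holomorphically into a second disc, on which $\delta$ is holomorphic and bounded by $\varepsilon$. Then $\Psi_\pm$ is holomorphic in $(z,w)$ on the product of the discs, where the bound and (b) still hold.*

*If instead $G$ and $\delta/\varepsilon$ have uniformly bounded derivatives of each order, then each $(z,w)$-derivative of $\Psi_\pm$ is $O(\varepsilon)$, uniformly in $u$.*

*Proof.* For $|\xi|\le3$, put

$$A(\xi,w)=1\big/E\big[\xi\delta(G(w))\cot(\xi\delta(G(w)))\big],$$

$$Q_\pm(\xi,z,w)=A(\xi,w)\big\{\xi\delta(z)\cot(\xi\delta(z))\mp i\xi[\delta(z)-T\delta(w)]\big\},$$

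with $x\cot x=1$ at $x=0$. Then $Q_\pm-1$ is holomorphic in $\xi$ and of size $O(\varepsilon)$. It vanishes at $\xi=0$, and $E[Q_\pm(\xi,G(w),w)]=1$.

Define $p_0\Psi_\pm$ as the inverse Fourier transform of $\hat p_0\,(Q_\pm-1)$. It is real for real $(z,w)$, by Hermitian symmetry.

Multiply $Q_\pm-1$ by a smooth cutoff equal to 1 on $[-1,1]$ and supported in $[-2,2]$. Four integrations by parts bound the inverse transform of the product by $C\varepsilon(1+|u|)^{-4}$. Convolution with $p_0$ then gives $|\Psi_\pm|\le C\varepsilon$. Properties (a), (b) and (d) follow from those of $Q_\pm$. The same argument gives both regularity statements.

For (c), use the identity $(x\cot x\mp ix)e^{\pm ix}=x/\sin x$. The characteristic function of $\pm\delta(z)+U_\pm$ is

$$\hat p_0(\xi)A(\xi,w)\Big\{\frac{\xi\delta(z)}{\sin(\xi\delta(z))}\pm i\xi\,T\delta(w)\,e^{\pm i\xi\delta(z)}\Big\}.$$

The two functions differ by $2i\xi\,\hat p_0A\cos(\xi\delta(z))\,T\delta(w)$. The same Fourier bound proves (c). ∎

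### B.2 The lower bound in Theorem 4.2

*Step 1: a design.* Choose $w_0<a_0<a_1<1$ with $\lambda=a_1/a_0\le1.1$. Let $L_0$ be the larger of $2(r+2)/a_0$ and the standard deviation of $p_0$. Given $L\ge L_0$, choose $\gamma_0>0$ so small that

$$a_1+\gamma_0<1,\qquad (r+2)\gamma_0\le(a_1-a_0)/2,\qquad 1+4L\gamma_0\le\lambda^{1/3}.$$

Let $k$ be a large even integer, and put $\eta=(7\lambda)^{-k}$. Constants below do not depend on $k$.

Let $G(w)=w/(a+\gamma w)$, where $(a,\gamma)$ lies on the boundary of a triangle. Side $i$ is drawn with probability $q_i$, and the point is then uniform on that side:

- side 1 goes from $(a_1,0)$ to $(a_1,\gamma_0)$, and $q_1=1-2\eta$;
- side 2 goes from $(a_0,0)$ to $(a_1,0)$, and $q_2=\eta$;
- side 3 goes from $(a_0,0)$ to $(a_1,\gamma_0)$, and $q_3=\eta$.

These curves are bounded by $L$ on $\mathbb D=\{|w|<r+2\}$. They satisfy the inequalities in Assumptions A.2 and A.3 with a fixed margin.

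*Step 2: a function that $T$ nearly annihilates.* For $0\le i<n$, the coefficient of $w^n$ in $G^{n-i}$ is $\binom{n-1}i a^{-n}(-\gamma)^i$. Put

$$\mu_{n,i}=E[a^{-n}(\gamma/\gamma_0)^i]\big/E[a^{-n}].$$

Define $\beta_1=1$ and, for $n\ge2$,

$$\beta_n=-\sum_{i=1}^{n-1}\binom{n-1}i(-\gamma_0)^i\mu_{n,i}\,\beta_{n-i}. \tag{B.1}$$

The formal series $\beta(z)=\sum_{n\ge1}\beta_nz^n$ then satisfies $T\beta(w)=E[1/a]\,w$.

We first show that one coefficient is very large. Put $x_j=\beta_{j+1}/(j!(-\gamma_0)^j)$. Then (B.1) becomes

$$\sum_{i=0}^j\frac{\mu_{j+1,i}}{i!}\,x_{j-i}=\mathbf 1\{j=0\}.$$

If $\eta$ were zero, we would have $\mu_{n,i}=1/(i+1)$. The solution would then be the sequence $x_j^0$ of Taylor coefficients of $t/(e^t-1)$. Euler's formula for the Bernoulli numbers gives $|x_k^0|\ge2(2\pi)^{-k}$ and $\sum_j|x_j^0|<2$. In particular, the unperturbed system has an inverse of $\ell^\infty$ norm less than 2.

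Under the law tilted by $a^{-n}$, sides 2 and 3 have total mass at most $4\eta\lambda^n$. Hence $|\mu_{n,i}-1/(i+1)|\le4\eta\lambda^n$. The system for $j\le k$ is thus perturbed by $O(7^{-k})$ in operator norm, and $|x_k-x_k^0|\le C7^{-k}$. Since $7>2\pi$, for large $k$

$$|\beta_{k+1}|\ge k!\,(\gamma_0/2\pi)^k. \tag{B.2}$$

Next we show that the growth stops. By concavity, $1+4L\gamma\le(a/a_0)^{1/3}$ on the triangle. Therefore

$$\sum_{i=0}^{n-1}\binom{n-1}i(4L\gamma_0)^i\mu_{n,i}=\frac{E[a^{-n}(1+4L\gamma)^{n-1}]}{E[a^{-n}]}\le\frac{\mathcal I(2n/3)}{\mathcal I(n)},$$

where

$$\mathcal I(x)=E[(a/a_0)^{-x}]=(1-2\eta)\lambda^{-x}+\frac{2\eta\,(1-\lambda^{1-x})}{(\lambda-1)(x-1)}.$$

Choose $C_2$ so that $\lambda^{-n/3}\le\eta$ for $n\ge C_2k$. As $k\to\infty$, the ratio $\mathcal I(2n/3)/\mathcal I(n)$ tends to $3/2$, uniformly over such $n$. For large $k$, the sum over $i\ge1$ is thus at most 1. By (B.1),

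$$|\beta_n|(4L)^n\le\max_{j<n}|\beta_j|(4L)^j\qquad(n\ge C_2k).$$

So $\Gamma=\max_n|\beta_n|(4L)^n$ is finite and is attained at some $n\le C_2k$. By (B.2), $\Gamma\ge k!\,c^k$.

The function $\beta/\Gamma$ is bounded by 1 on $|z|\le2L$. It has a Taylor coefficient of index at most $C_2k$ and of modulus at least $(4L)^{-C_2k}$. Lemma 2(b) and Cauchy's inequality imply $\|\beta/\Gamma\|_{L^2[0,1]}\ge e^{-Ck}$.

Put $\delta=\eta^2\beta/\Gamma$. Then $\delta(0)=0$ and

$$\sup_{|z|\le2L}|\delta|\le\eta^2,\qquad \|\delta\|_{L^2[0,1]}\ge e^{-Ck},\qquad \max_{[0,1]}|T\delta|\le C^k/k!. \tag{B.3}$$

*Step 3: balancing the three sides.* Apply Lemma 3 to $\delta$, and let $\Psi$ be $\Psi_+$ or $\Psi_-$. Write $P(dz\mid w)$ for the law of $G(w)$. We want admissible curves for which the law of $(U,Z)$ given $W=w$ is

$$p_0(u)\big(1+\Psi(u,z,w)\big)\,du\,P(dz\mid w). \tag{B.4}$$

Parametrize side $i$ by $\tau\in[0,1]$, and let $y_i(\tau,w)=a+\gamma w$, so that $Z=w/y_i$. Explicitly,

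$$y_1=a_1+\ell_1\tau,\qquad y_2=a_0+\ell_2\tau,\qquad y_3=a_0+\ell_3\tau,$$

with $\ell_1=\gamma_0w$, $\ell_2=a_1-a_0$ and $\ell_3=\ell_1+\ell_2$. For real $w>0$, the ranges of $y_1$ and $y_2$ partition that of $y_3$, up to an endpoint. For complex $|\tau|\le2$ and $w\in\mathbb D$, we have $|y_i|\ge a_0/2$, $|w/y_i|\le L$ and $|\ell_3|\ge\ell_2/2$.

Put

$$F_i(u,w)=q_i\int_0^1\Psi(u,w/y_i,w)\,d\tau.$$

By Lemma 3, $F_1+F_2+F_3=0$ and $F_1(u,0)=0$.

For each $(u,w)$, let $\zeta(y)$ be the affine function of $y$ that equals $-F_i/\ell_i$ at $y_i(1/2,w)$, for $i=1,2$. These two points differ by $\ell_3/2$. By the Schwarz lemma, $F_1/\ell_1$ is holomorphic and $O(\eta^2)$. So the coefficients of $\zeta$ are holomorphic in $w$ and $O(\eta^2)$. Define

$$\Psi_i(u,\tau,w)=\Psi(u,w/y_i,w)+\epsilon_i\,\ell_i\,\zeta(y_i)/q_i,\qquad(\epsilon_1,\epsilon_2,\epsilon_3)=(1,1,-1).$$

These functions have three properties.

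- They are holomorphic in $(\tau,w)$ and uniformly $O(\eta)$.
- They satisfy $\int_0^1\Psi_i\,d\tau=0$. For $i=1,2$ this is the definition of $\zeta$. For $i=3$ it follows from $\ell_3\int_0^1\zeta(y_3)\,d\tau=-F_1-F_2=F_3$.
- Draw side $i$ with probability $q_i$, and then $\tau$ with density $1+\Psi_i$. The terms in $\zeta$ cancel in the density of $y_i$, because of the partition. So $w/y_i$ has law $(1+\Psi(u,z,w))P(dz\mid w)$.

*Step 4: the curves.* For $v\in[0,1]$, the map

$$\tau\mapsto v-\int_0^\tau\Psi_i(u,\tau',w)\,d\tau'$$

is a contraction of $\{|\tau|\le2\}$. Its fixed point $\tau_i(u,v,w)$ is holomorphic in $w\in\mathbb D$ and lies within $C\eta$ of $v$. For real $w$, it is the $v$-quantile of the density $1+\Psi_i$.

Take independent variables $U\sim p_0$, a side $\iota$ with probabilities $q_i$, and uniform $V$ and $W$. Set

$$\tilde G(w)=\frac w{y_\iota(\tau_\iota(U,V,w),w)},\qquad Z=\tilde G(W),\qquad Y=\pm\delta(Z)+U.$$

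By Step 3, (B.4) holds. The curve $\tilde G$ vanishes at $0$ and lies within $O(\eta)$, on $\mathbb D$, of a curve from Step 1. For large $k$ it therefore satisfies Assumptions A.2 and A.3.

The instrument $W$ is independent of $(U,\tilde G)$, and $E[U]=0$. By (B.3) and Cauchy's inequalities, $\pm\delta$ satisfies the Hölder bound. Both structures thus belong to $\mathcal P$.

*Step 5: conclusion.* The two structures have the same law of $(Z,W)$. By Lemma 3(c) and (B.3), their $N$-sample laws differ by at most $NC^k/k!$ in total variation. This is at most $1/2$ for some large even $k\le C\Lambda(N)$. Le Cam's two-point inequality then bounds the maximum risk below by

$$\tfrac12\|\delta\|_{L^2[0,1]}\ge e^{-C\Lambda(N)}.\qquad∎$$

### B.3 Proof of Proposition 2.1

For i), let $G_\tau(w)=w/(1+\tau w)$, where $\tau$ has density $q(\tau)\propto e^\tau$ on $[0,1]$. Let $\delta$ be $\varepsilon$ times the function (1.2).

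For ii), let $G_\tau(w)=w+\tau$, with $q=1$ on $[0,1]$, and let $\delta(z)=\varepsilon\cos(2\pi z)$.

In both cases $T\delta=0$. For small $\varepsilon$, Lemma 3 shows that

$$q(\tau)\big(1+\Psi_\pm(u,G_\tau(w),w)\big)$$

is a density in $\tau$. Let $\tau_\pm(u,v,w)$ be its $v$-quantile. With independent $U\sim p_0$ and uniform $V$ and $W$, set

$$\tilde G(w)=G_{\tau_\pm(U,V,w)}(w),\qquad Z=\tilde G(W),\qquad Y=\pm\delta(Z)+U.$$

Then (B.4) holds. By Lemma 3(c), the two structures have the same observable law, although $\delta(Z)$ is not almost surely zero.

In case i), the implicit function theorem shows that each $w$-derivative of $\tau_\pm$ is uniformly $O(\varepsilon)$. The curves vanish at $0$, have slopes bounded away from zero, and have uniformly bounded derivatives of each order.

In case ii), the contraction argument of Step 4 above shows that the curves are holomorphic on $\mathbb D$ and within $O(\varepsilon)$ of $w+V$. They therefore satisfy Assumption A.2 ii) and iii). ∎
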